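\documentclass[11pt]{article}
\usepackage{fullpage,mathtools,amssymb,amsthm,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\eps}{\epsilon}
\newcommand{\tot}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\title{Selective Prediction to Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In selective prediction, a forecaster watches an arbitrary sequence in $[0,1]^n$ and predicts the average over one future window of its own choosing. By results of Drucker and of Qiao and Valiant, the optimal worst-case expected squared loss $V_n$ is of order $1/\log n$. We prove that
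\[
 \frac1{V_n}=4\ln n-\frac12(\ln\ln n)^2+O(\ln\ln n).
\]
The horizon needed for loss $\eps$ is therefore $\exp\left(\frac1{4\eps}+\frac18\ln^2\frac1\eps\right)$, up to a factor polynomial in $1/\eps$. We also show that the optimal loss is $(1+o(1))/(2\ln n)$ when the window must be drawn before any data is seen. Giving up adaptivity thus roughly squares the required horizon.
\end{abstract}

\section{Introduction}

Suppose that you monitor the load on a server and owe your manager one forecast of its average over some future period. You pick the moment and the period, but you know nothing about how the load evolves. For how long must you be prepared to watch in order to guarantee a mean squared error of $\eps$? The answer is known to be $2^{\Theta(1/\eps)}$ time steps~\cite{Dru13,QV19}, a range whose two ends are exponentially far apart. In this paper we narrow the range to a factor polynomial in $1/\eps$.

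Formally, a sequence $x\in[0,1]^n$ is fixed in advance and revealed one entry at a time to a randomized algorithm. After seeing $x_1,\dots,x_t$, for a $t\in\{0,\dots,n-1\}$ of its choice, the algorithm names a length $1\le m\le n-t$ and a number $\hat\alpha$. It must do so exactly once, and its loss is
\[
 \Big(\hat\alpha-\frac1m\sum_{i=1}^m x_{t+i}\Big)^2 .
\]
Let $V_n$ be the infimum over algorithms of the worst-case expected loss, and let $N(\eps)=\min\{n:V_n\le\eps\}$.

\subsection{Overview of Results}

\paragraph{The optimal loss to second order.}
For $n=2^k$, the main theorem of Qiao and Valiant~\cite{QV19} gives $\frac1{64k}\le V_n\le\frac1k$. This places $1/V_n$ between about $1.44\ln n$ and $92.3\ln n$. Our upper and lower bounds agree in two terms.

\begin{theorem}\label{thm:main}
As $n\to\infty$,
\[
 \frac1{V_n}=4\ln n-\frac12(\ln\ln n)^2+O(\ln\ln n).
\]
Equivalently, as $\eps\to0$,
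\[
 \ln N(\eps)=\frac1{4\eps}+\frac18\ln^2\frac1\eps+O\Big(\ln\frac1\eps\Big).
\]
\end{theorem}

The second term changes the horizon by a superpolynomial factor, and most of our work goes into it. Here is an informal account of its origin. Rescale the data to $[-A,A]$, and suppose that an adversary keeps the conditional variance of every window average above $1$. Let $\pm c$ be the most extreme conditional means that occur at timescale $m$. When the conditional mean is near $c$, there is almost no room to move up, so the variance must come from rare drops. If the drops have size $h$, then $c$ must fall by about $1/h$ whenever $\ln m$ grows by one.

The natural guess is $h=2c$. However, a drop that ends at a random time is itself hard to predict, and it supplies enough variance at all timescales between $m/c^2$ and $m$. During the drop the adversary needs no other noise at those scales. The drop can therefore reach the extreme level of timescale $m/c^2$, which gives $h=2c+(\ln c)/c$. Integrating over $c$ suggests $\ln n\approx A^2+\frac12\ln^2A$. We prove that an adversary can achieve this and that none can do better.

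\paragraph{Windows drawn in advance.}
Following~\cite{QV21}, we call an algorithm \emph{non-adaptive} if it draws $(t,m)$ before seeing any data. Its prediction may still depend arbitrarily on $x_1,\dots,x_t$.

\begin{theorem}\label{thm:na}
The optimal worst-case expected squared loss of a non-adaptive algorithm is $\frac{1+o(1)}{2\ln n}$.
\end{theorem}

Adaptivity is thus worth asymptotically a factor of two in the loss, and a non-adaptive algorithm needs horizon $N(\eps)^{2+o(1)}$. The algorithm behind Theorem~\ref{thm:na} is an explicit linear rule. The one behind Theorem~\ref{thm:main} comes from the minimax theorem, and we do not claim that it is computationally efficient.

\subsection{Related Work}

Drucker~\cite{Dru13} introduced the game and gave a non-adaptive algorithm with loss $O(1/\log n)$. Qiao and Valiant~\cite{QV19} proved the matching order by running a martingale with values proportional to $\pm\sqrt{\text{depth}}$ down a binary tree. Their bounds, quoted above, are the best published ones that we know for this game. Later papers study model selection and Bregman losses~\cite{QV21}, restricted sets of prediction times~\cite{LQ25}, and general data-independent sampling schemes~\cite{CVV20}. The idea of tracking a potential across timescales appears in~\cite{Dru13,QV19,QV21} and in the local repetition lemma of~\cite{FKT17}. The potential that we track measures only how far conditional means exceed a moving barrier.

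Our lower bound takes from~\cite{QV19} both the square-root martingale and the plan of bounding every conditional variance. The continuous version of that martingale is the parabolic Az\'ema martingale~\cite{Eme89}. We replace the binary tree by nested Poisson partitions, as in the one-dimensional Mondrian process~\cite{RT08}. The second-order gain comes from a further change: the martingale overshoots at each jump and then pauses.

The upper bound uses two classical tools, chaining and a pathwise inequality in the spirit of Doob's upcrossing lemma. The kernel in our non-adaptive algorithm is the known prediction kernel for log-correlated Gaussian noise~\cite{DRV12}.

\section{Second-Order Loss Bounds for Mean Estimation}

We write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$. Other notation is local to each subsection.

\subsection{Waiting for a Predictable Window}

We show that every bounded random sequence soon reaches a moment at which some window is easy to predict.

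\begin{lemma}\label{lem:wait}
There is an absolute constant $C$ such that the following holds whenever $A$ is sufficiently large and $\ln n\ge A^2+\frac12\ln^2A+C\ln A$. Let $x$ be any random sequence in $\{-A,A\}^n$. Let $\tau$ be the first time $0\le t<\lfloor n/2\rfloor$ at which
\[
 \Var\Big[\frac1j\sum_{i=1}^jx_{t+i}\,\Big|\,x_1,\dots,x_t\Big]<1\quad\text{for some }1\le j\le n/2,
\]
and let $\tau=\lfloor n/2\rfloor$ if there is no such time. Then $\E\tau\le n/A^4$.
\end{lemma}

\begin{remark}\normalfont
Lemma~\ref{lem:wait} gives the upper bound on $V_n$ in Theorem~\ref{thm:main}. An algorithm that knows the law of $x$ can stop at $\tau$ and predict the conditional mean of the window it has found. By Markov's inequality, it finds no window with probability at most $3/A^4$. In that case it predicts $0$ for the next entry. Its expected loss is at most $1+3/A^2$.

There are finitely many sequences, and the loss vectors of randomized algorithms form a convex set. By the minimax theorem, the worst-case value on $\{-A,A\}^n$ obeys the same bound. Rescale to $\{0,1\}^n$. On an input in $[0,1]^n$, feed the algorithm independent Bernoulli$(x_i)$ bits. By Jensen's inequality, its expected loss against the true average is at most its expected loss against the average of the unseen bits. Hence $4A^2V_n\le1+3/A^2$. Taking the largest permitted $A$ yields
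\[
 \frac1{4V_n}\ge A^2-3=\ln n-\frac18(\ln\ln n)^2-O(\ln\ln n).
\]
\end{remark}

The rest of this subsection proves Lemma~\ref{lem:wait}.

\paragraph{Averaging operators.}
Put $x_t=0$ for $t=0$ and for $t>n$, and let $\E_t$ denote expectation given $x_1,\dots,x_t$. A \emph{process} is a bounded adapted sequence $(f(t))_{t\ge0}$, and $\|f\|$ is its supremum norm. For real $m>0$ and $q=m/(m+1)$, define
\[
 Gf(t)=\E_tf(t+1)-f(t),\qquad R_mf(t)=\sum_{j\ge0}(1-q)q^j\,\E_tf(t+j).
\]
Thus $R_m$ averages over a geometric delay with mean $m$. Summing the series gives $R_m=(I-mG)^{-1}$. So these operators commute, and for $K\ge1$,
\begin{equation}\label{eq:res}
 mGR_m=R_m-I,\qquad m\,\partial_mR_m=R_m^2-R_m,\qquad
 R_m=\Big(\big(1-\tfrac1K\big)R_m+\tfrac1KI\Big)R_{m/K}.
\end{equation}
Let $\tot f=\E\sum_{t<\tau}f(t)$. Since $\tau$ is a bounded stopping time, $\tot{Gf}=\E[f(\tau)-f(0)]$. The first identity in~\eqref{eq:res} then gives
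\begin{equation}\label{eq:inv}
 |\tot{R_mf}-\tot f|\le2m\|f\|.
\end{equation}

\paragraph{A moving barrier.}
Let $c_*=10\sqrt{\ln A}$, and let $B>0$ be an absolute constant to be chosen later. Set
\[
 \kappa(c)=\begin{cases}\big(2c+(\ln c+B)/c\big)^{-1},&c>c_*,\\ (4c_*)^{-1},&c\le c_*.\end{cases}
\]
Define a decreasing function $m\mapsto c_m$ on $(0,\infty)$ by $\int_{c_m}^Adc/\kappa(c)=\ln(m/A^4)$, so that $m\,\partial_mc_m=-\kappa(c_m)$ almost everywhere. It reaches $-1$ at a point $M$ with
\[
 \ln M=A^2+\tfrac12\ln^2A+O\big((1+B)\ln A\big).
\]
We take $C$ large enough that $n\ge A^{18}M$. Let $X_m=R_mx$ and $H^\pm(m)=\tot{(\pm X_m-c_m)_+}$. Our goal is to show that $H^\pm(M)\le A^{14}M$.

For the next two lemmas, fix $m\in[A^4,M]$ and assume that
\begin{equation}\label{eq:hyp}
 H^\pm(m')\le A^{14}m'\quad\text{for all }0<m'\le m.
\end{equation}
Implied constants in these lemmas are absolute and do not depend on $B$. Write
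\begin{gather*}
 c=c_m,\qquad \bar c=\max(c,c_*),\qquad \eta=A^{14}m,\qquad L=A^{12},\\
 y=c-x,\qquad P=R_my=c-X_m,\qquad w=\1{P<0},\qquad W=\tot w .
\end{gather*}
Then $\|y\|,\|P\|\le2A$ and $mGP=P-y$. We study what happens after the times at which $X_m$ is above the barrier, using the functionals
\[
 \mu(f)=\tot{wR_mf},\qquad \mu_K(f)=\big(1-\tfrac1K\big)\mu(f)+\tfrac1K\tot{wf}\quad(K\ge1).
\]
Both are positive and have total mass $W$. By~\eqref{eq:inv}, both are at most $\tot f+2m\|f\|$ when $f\ge0$. From the definitions and~\eqref{eq:res},
\begin{gather}
 \mu(f)=\mu_K(R_{m/K}f),\qquad |\mu(f)-\mu_K(f)|\le2\|f\|W/K,\label{eq:split}\\
 m\,\mu(Gf)=\mu(f)\quad\text{and}\quad\mu_K(f)=\big(1-\tfrac1K\big)\mu(f)\qquad\text{if }wf=0.\label{eq:zero}
\end{gather}

For $1\le K\le L$, let $d_K=c_{m/K}-c$ and $e_K=(|X_{m/K}|-c_{m/K})_+$. Since $\kappa\le1/(2\bar c)$ on $[c,\infty)$,
\begin{equation}\label{eq:d}
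 0\le d_K\le\frac{\ln K}{2\bar c}\le0.06\,\bar c .
\end{equation}
Assumption~\eqref{eq:hyp} gives $\tot{e_K}\le2\eta/K$. Also $\|e_K\|\le2A$ and $mA\le\eta/L$. So by~\eqref{eq:inv}, for all $K'\ge1$ and $m'\le m$,
\begin{equation}\label{eq:exc}
 \mu(f),\ \mu_{K'}(f)=O(\eta/K)\qquad\text{for }f\in\{e_K,\ R_{m'}e_K\}.
\end{equation}
We have $c_{m/L}>0$, because either $c_{m/L}>c_*$ or $d_L=\ln L/(4c_*)>1$. Clip $X_{m/L}$ to $[-c_{m/L},c_{m/L}]$, and let $g$ be $c$ minus the result. This is a smoothed version of $y$ that satisfies
\begin{equation}\label{eq:g}
 |g-R_{m/L}y|=e_L,\qquad g\ge-d_L,\qquad \|g\|\le3\bar c .
\end{equation}

The first lemma is the only place where we use the variance condition that defines $\tau$.

\begin{lemma}\label{lem:var}
We have $(1-O(A^{-2}))\,W\le\mu(gP_+)+\bar c\eta/5$.
\end{lemma}

\begin{proof}
Suppose $t<\tau$, and let $S_j=\sum_{i=1}^jy(t+i)$. Then $\E_tS_j^2\ge j^2$ for $j\le n/2$. Expanding the squares shows that
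\[
 R_m(yP)(t)=(1-q)^2\sum_{0\le i\le j}q^j\,\E_t[y(t+i)y(t+j)]
 =\frac{(1-q)^3}2\sum_{j\ge1}q^j\,\E_tS_j^2+O(A^2/m),
\]
where the error comes from the terms with $i=0$ or $i=j$. The sum $\frac12(1-q)^3\sum_jq^jj^2$ equals $q(1+q)/2=1-O(1/m)$. Its terms with $j>n/2$ contribute at most $n^{-1}(1-q)^3\sum_jq^jj^3=O(m/n)$. Hence
\[
 \mu(yP)\ge(1-O(A^{-2}))\,W.
\]

We now replace $y$ by $g$. Write $R'=R_{m/L}$, and let $\Gamma=R'(P^2)-2PR'P+P^2$. This is the conditional mean squared change of $P$ over the delay of $R'$, so $|R'(yP)-PR'y|\le2A\sqrt\Gamma$. By~\eqref{eq:res}, $P-R'P=R'(y-P)/L$, which has norm $O(A/L)$. Then~\eqref{eq:split} gives
\[
 \mu_L(\Gamma)=\mu(P^2)-\mu_L(P^2)+2\mu_L\big(P(P-R'P)\big)=O(A^2W/L).
\]
Using Cauchy--Schwarz, followed by \eqref{eq:split}, \eqref{eq:exc} and~\eqref{eq:g}, we obtain
\[
 \mu(yP)=\mu_L(R'(yP))=\mu_L(PR'y)+O(A^2W/\sqrt L)=\mu(gP)+O(A^{-4}W+\eta).
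\]
Finally, $\mu(P_-)\le H^+(m)+4mA\le2\eta$. By~\eqref{eq:d} and~\eqref{eq:g}, this gives $\mu(gP)\le\mu(gP_+)+0.12\,\bar c\eta$. The lemma follows because $\bar c\to\infty$ as $A\to\infty$.
\end{proof}

The second lemma makes precise the statement that drops have size at most $2c+(\ln c)/c$.

\begin{lemma}\label{lem:chain}
Suppose that $c>c_*$ and $\mu(P_+)\le W/c$. With $h=2c+(\ln c)/c$,
\[
 \mu(gP_+)\le h\,\mu(P_+)+O(W/c^2+\eta).
\]
\end{lemma}

\begin{proof}
We split $P_+$ into layers of controlled variation. Against each layer, $g$ can be averaged over a suitable timescale at little cost.

\emph{Step 1: layers.} Let $Q=\min(P_+,4c)$. By the last identity in~\eqref{eq:res} and Jensen's inequality,
\[
 0\le P_+-Q\le(|X_m|-c_{m/L})_+\le\big(1-\tfrac1L\big)R_me_L+\tfrac1Le_L .
\]
So $\mu(g(P_+-Q))=O(c\eta/L)=O(\eta)$, and it suffices to bound $\mu(gQ)$.

Let $k_*$ be the least integer with $2^{k_*}\ge c^4$. For $0\le k\le k_*$, put $\delta_k=c2^{-k}$ and
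\[
 Z_k(-1)=0,\qquad Z_k(t)=\min\big\{Q(t),\ \max\{Z_k(t-1),\,Q(t)-\delta_k\}\big\}.
\]
Induction on $t$ gives $0\le Z_0\le\dots\le Z_{k_*}\le Q$ and $Q-Z_k\le\delta_k$. The layers are $D_0=Z_0$ and $D_k=Z_k-Z_{k-1}$ for $k\ge1$. They satisfy $0\le D_k\le4\delta_k$ and $wD_k=wZ_k=0$. The remainder contributes
\begin{equation}\label{eq:rem}
 \mu\big(g(Q-Z_{k_*})\big)\le3c\,\delta_{k_*}W\le3W/c^2 .
\end{equation}

\emph{Step 2: smoothing.} For a process $D$, let $\Delta D(t)=D(t+1)-D(t)$, $v_D(t)=\E_t|\Delta D(t)|$ and $\TV(D)=m\,\mu(v_D)$. A geometric delay $T$ with mean $m/K$ satisfies $\Pr[T>j]=(m/K)\Pr[T=j]$. Telescoping $D(t+T)-D(t)$ therefore shows, for every process $f$, that
\[
 R_{m/K}(fD)\le D\,R_{m/K}f+\|f\|\,\frac mK\,R_{m/K}v_D .
\]
Applying $\mu_K$ and~\eqref{eq:split} gives
\begin{equation}\label{eq:smooth}
 \mu(fD)\le\mu_K(D\,R_{m/K}f)+\|f\|\TV(D)/K .
\end{equation}

\emph{Step 3: variation of the layers.} Write $Z=Z_k$, $\delta=\delta_k$ and $F=ZP-Z^2/2$. If $\Delta Z(t)>0$, then $P(t+1)\ge Q(t+1)=Z(t+1)+\delta$. If $\Delta Z(t)<0$, then $Z(t+1)=Q(t+1)<4c$, so $P(t+1)\le Z(t+1)$. In all cases,
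\[
 \Delta F=Z\,\Delta P+\Delta Z\cdot\Big(P(t+1)-\frac{Z(t)+Z(t+1)}2\Big)\ge Z\,\Delta P+\frac\delta2\big(|\Delta Z|+\Delta Z\big).
\]
Apply $\E_t$ and then $m\mu$. By~\eqref{eq:zero} and $mGP=P-y$,
\[
 \mu(F)\ge\mu(ZP)-\mu(yZ)+\frac\delta2\big(\TV(Z)+\mu(Z)\big).
\]
As $F\le ZP$ and $Z\ge0$, we get $\delta\TV(Z)\le2\mu(yZ)$. On the other hand, \eqref{eq:smooth} with $K=L$, together with \eqref{eq:exc} and~\eqref{eq:g}, gives
\[
 \mu(yZ)\le3c\,\mu(Z)+O(c\eta/L)+2A\TV(Z)/L .
\]
Here $c\,\mu(Z)\le W$ by assumption. Since $\delta\ge1/(2A^3)\ge8A/L$, the last term can be absorbed, and $\delta\TV(Z)=O(W+\eta)$. With $U=W+c\eta$, it follows that $\TV(D_k)=O(2^kU/c)$.

\emph{Step 4: two bounds for each layer.} For $1\le K\le L$, put $g_K=R_{m/K}g$. Steps 2 and 3 give
\begin{equation}\label{eq:layer}
 \mu(gD_k)\le\mu_K(D_kg_K)+O(2^kU/K).
\end{equation}
The averaging operators commute, so $|g_K-R_{m/L}(c-X_{m/K})|\le R_{m/K}e_L$. Hence
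\begin{equation}\label{eq:range}
 -d_K-r_K\le g_K\le2c+d_K+r_K,\qquad\text{where }r_K=R_{m/L}e_K+R_{m/K}e_L .
\end{equation}
By~\eqref{eq:exc}, $\mu_K(r_K)=O(\eta/K)$.

First take $K=c^24^k$, which is at most $4c^{10}\le L$. Then $2c+d_K\le h+k/c$ by~\eqref{eq:d}, and $\mu_K(D_k)\le\mu(D_k)$ by~\eqref{eq:zero}. So \eqref{eq:layer} and~\eqref{eq:range} yield
\begin{equation}\label{eq:first}
 \mu(gD_k)\le(h+k/c)\,\mu(D_k)+O(2^{-k}U/c^2).
\end{equation}

Next take $K=4^k$. Since $\mu(y)=\tot{wP}\le0$, equations \eqref{eq:split}, \eqref{eq:exc} and~\eqref{eq:g} show that
\[
 \mu_K(g_K)=\mu(g)\le\mu(y)+O(AW/L+\eta/L)\le O(U/c).
\]
By~\eqref{eq:range}, $\mu_K((g_K)_-)\le kW/c+O(\eta)$. Adding these bounds gives $\mu_K((g_K)_+)=O((k+1)U/c)$. Since $0\le D_k\le4c2^{-k}$, inequality~\eqref{eq:layer} now yields
\begin{equation}\label{eq:second}
 \mu(gD_k)\le O\big((k+1)2^{-k}U\big).
\end{equation}

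Combine \eqref{eq:first} and~\eqref{eq:second} with weights $\theta=h/(h+k/c)$ and $1-\theta\le k/c^2$. The result is
\[
 \mu(gD_k)\le h\,\mu(D_k)+O\big((k+1)^22^{-k}U/c^2\big).
\]
Summing over $k$ and adding~\eqref{eq:rem} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wait}]
We first show that, under~\eqref{eq:hyp},
\begin{equation}\label{eq:pay}
 \kappa(c)W\le\mu(P_+)+\eta/4 .
\end{equation}
If $c\le c_*$, Lemma~\ref{lem:var} and~\eqref{eq:g} give $\frac34W\le3c_*\mu(P_+)+c_*\eta/5$, which implies~\eqref{eq:pay}. If $c>c_*$ and $\mu(P_+)>W/c$, then \eqref{eq:pay} is immediate. In the remaining case, Lemmas \ref{lem:var} and~\ref{lem:chain} and the bound $c\le A$ give
\[
 (1-C'/c^2)\,W\le h\,\mu(P_+)+c\eta/4
\]
for an absolute constant $C'$ that does not depend on $B$. Choose $B=6C'$. For large $A$ we have $2c\le h\le3c$ and $C'/c^2\le1/2$, so $(1-C'/c^2)(h+B/c)\ge h$. Dividing the last display by $h$ proves~\eqref{eq:pay}.

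The function $H^+$ is a finite linear combination of positive parts of locally Lipschitz functions of $m$. By~\eqref{eq:res}, for almost every $m\in[A^4,M]$ at which \eqref{eq:hyp} holds,
\begin{align*}
 m\,\partial_mH^+&=\tot{w\big(P-R_mP+\kappa(c)\big)}\\
 &=\big(\mu(P_-)-\tot{P_-}\big)+\big(\kappa(c)W-\mu(P_+)\big)\le4mA+\eta/4\le A^{14}m/2 .
\end{align*}
Replacing $x$ by $-x$ leaves $\tau$ unchanged and gives the same bound for $H^-$.

Both functions vanish for $m\le A^4$, where $c_m\ge A$. Suppose that one of them reaches $A^{14}m$ for the first time at some $m_1\le M$. Integrating the derivative bound gives $H^\pm(m_1)\le A^{14}m_1/2$, a contradiction. So $H^\pm(M)\le A^{14}M$. Since $c_M=-1$ and $(1+u)_++(1-u)_+\ge2$ for all $u$,
\[
 2\,\E\tau\le H^+(M)+H^-(M)\le2A^{14}M\le2n/A^4 .\qedhere
\]
\end{proof}

\subsection{Adaptivity is Necessary}

The predictor above watches the data in order to decide when to stop. Without this ability, even the first term of Theorem~\ref{thm:main} is out of reach. The next proposition contains both halves of Theorem~\ref{thm:na}, and we prove it in Appendix~\ref{app:na}.

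\begin{proposition}\label{prop:na}
(1) There is a non-adaptive algorithm with expected squared loss at most $\frac{1+o(1)}{2\ln n}$ on every $x\in[0,1]^n$. (2) For each fixed $\delta\in(0,1)$, there is a distribution on $[0,1]^n$ under which every non-adaptive algorithm has expected squared loss at least $\frac{1-o(1)}{2(1+2\delta)\ln n}$.
\end{proposition}

\subsection{A Lower Bound with the Same Second Term}

We now construct a random sequence in which every window is hard after every history. The construction has a martingale indexed by a real \emph{depth} $s$. As time passes, the martingale is partly resampled, and this happens more often at greater depths.

\paragraph{Parameters.}
We will choose absolute constants $B_0>0$, $B_1>B_0+1$ and $s_0\ge2$, in that order. Define
\[
 \lambda(s)=\ln s-B_0,\qquad a(s)=\frac{1+\sqrt{1+\lambda(s)/s}}2,\qquad \beta(s)=1+\frac{\ln s-B_1}{4s}.
\]
Given $B_0$ and $B_1$, take $s_0$ so large that for all $s\ge s_0$,
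\begin{equation}\label{eq:par}
 \lambda(s)\ge2,\quad 1\le\beta(s)\le a(s)\le2,\quad a(s)-\beta(s)\ge\frac{B_1-B_0-1}{4s},\quad \int_s^{s+\lambda(s)}\!\beta\le\lambda(s)+1 .
\end{equation}
This is possible because $a(s)=1+\lambda(s)/(4s)-O(\lambda(s)^2/s^2)$. For large $n$, let $\Lambda$ solve $\int_{s_0}^\Lambda\beta=\ln n+2\ln\Lambda$. The integral equals $\Lambda+\frac18\ln^2\Lambda+O(\ln\Lambda)$, so
\begin{equation}\label{eq:Lambda}
 \Lambda=\ln n-\tfrac18(\ln\ln n)^2+O(\ln\ln n).
\end{equation}
Let $\gamma(s)=(n\Lambda)^{-1}\exp\big(\int_{s_0}^s\beta\big)$. Then $\gamma(s_0)=1/(n\Lambda)$ and $\gamma(\Lambda)=\Lambda$.

\paragraph{A martingale that overshoots and pauses.}
Define a right-continuous Markov process $(Y_s)_{s_0\le s\le\Lambda}$ with $Y_{s_0}=\sqrt{s_0}$ as follows. Call it \emph{free} at depth $s$ if $Y_s^2=s$, and \emph{frozen} if $Y_s^2>s$. While free with sign $\sigma$, it follows the curve $\sigma\sqrt s$ and jumps to $-\sigma\sqrt{s+\lambda(s)}$ at rate
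\[
 \rho(s)=\frac1{2\sqrt s\,\big(\sqrt s+\sqrt{s+\lambda(s)}\big)}\le\frac1{4s}.
\]
While frozen, it stays constant. A jump at depth $p$ therefore freezes it on $[p,p+\lambda(p))$, and $|Y_s|$ is nondecreasing in $s$.

In the free state, the jump rate times the jump size is $1/(2\sqrt s)$, which cancels the drift. Hence $Y$ is a martingale. The rate times the squared jump size is $a(s)$, so for $r\le r'$,
\begin{equation}\label{eq:qv}
 \Var[Y_{r'}\mid Y_r]=\int_r^{r'}a(s)\Pr[Y\text{ is free at }s\mid Y_r]\,ds .
\end{equation}

\paragraph{The sequence.}
At time $0$, draw a path of $Y$. Independently, draw a Poisson process of \emph{cuts}. Each cut has a time in $(0,n]$ and a depth in $[s_0,\Lambda]$, and cuts of depth at most $s$ arrive at rate $\gamma(s)$. In particular, cuts of depth exactly $s_0$ arrive at rate $\gamma(s_0)$. At a cut of depth $r$, keep the current path on $[s_0,r]$ and redraw the rest from the Markov law of $Y$. Let $\xi(u)$ be the value at depth $\Lambda$ of the path held at time $u$, and set $x_i=\int_{i-1}^i\xi(u)\,du$. Then $x_i^2\le\Lambda+\ln\Lambda$.

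\begin{lemma}\label{lem:lower}
The constants can be chosen so that the following holds for all large $n$ and all integers $t\ge0$ and $1\le m\le n-t$. Given the whole history of the construction up to time $t$, the variance of $\frac1m\sum_{i=1}^mx_{t+i}$ is almost surely at least $1$.
\end{lemma}

\begin{remark}\normalfont
An algorithm's action at time $t$ depends only on this history and on independent coins. So every algorithm has expected loss at least $1$ on $x$. Rescaling to $[0,1]$ gives $1/V_n\le4(\Lambda+\ln\Lambda)$. Together with~\eqref{eq:Lambda}, this completes the proof of Theorem~\ref{thm:main}.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Condition on the history and shift time so that $t=0$. The current path is now a fixed function $(y_s)$. We must show that $S=\int_0^m\xi(u)\,du$ has variance at least $m^2$. Implied constants in this proof do not depend on $B_0$, $B_1$ or $s_0$.

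Put $z(s)=m\gamma(s)$, so that $dz/z=\beta(s)\,ds$, and define $s_m$ by $z(s_m)=1$. Since $z(s_0)\le1/\Lambda$ and $z(\Lambda)\ge\Lambda$, we have $s_0+1\le s_m\le\Lambda-1$.

\emph{Step 1: conditioning on the cuts.} Let $J(u,v)$ be the least depth of a cut with time in $(u,v]$, or $\Lambda$ if there is none. Write $J(u)=J(0,u)$. Given the cuts, the path at time $u$ agrees with $y$ up to depth $J(u)$ and then follows the law of $Y$, because redrawing from a greater depth preserves this law. So $\xi(u)$ has conditional mean $y_{J(u)}$.

Let $v>u$. Given also the path at time $u$, the mean of $\xi(v)$ is the value of that path at depth $J(u,v)$. Therefore, given the cuts, the covariance of $\xi(u)$ and $\xi(v)$ is the variance in~\eqref{eq:qv} with $r=J(u)$, $Y_r=y_r$ and $r'=J(u,v)$ when $r<r'$, and is zero otherwise. Also, $J(u,v)$ is independent of $J(u)$, and $\Pr[J(u,v)>s]=e^{-\gamma(s)(v-u)}$ for $s<\Lambda$. The law of total variance gives $\Var[S]/m^2=T_1+T_2$, where
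\begin{align*}
 T_1&=\Var\Big[\frac1m\int_0^my_{J(u)}\,du\Big],\\
 T_2&=\frac2{m^2}\int_{s_0}^\Lambda a(s)\iint_{0<u<v<m}e^{-\gamma(s)(v-u)}\,\E\big[\1{J(u)\le s}\,\phi(J(u),s)\big]\,du\,dv\,ds,
\end{align*}
and $\phi(r,s)$ is the probability that $Y$, started from $Y_r=y_r$, is free at $s$.

\emph{Step 2: bounding $T_2$.} Let $\Phi$ be the set of depths at which $y$ is frozen. If $s\notin\Phi$ and $r\le s$, then $y_r^2\le s$. The restarted process can then be frozen at $s$ only if it jumps in $(r,s]$, so $\phi(r,s)\ge1-\int_r^s\rho$. Since $\Pr[J(u)\le r]\le\min(1,z(r))$, the expectation inside $T_2$ is at least
\begin{equation}\label{eq:inner}
 \big(1-e^{-\gamma(s)u}\big)\1{s\notin\Phi}-\int_{s_0}^s\frac{\min(1,z(r))}{4r}\,dr .
\end{equation}
For $r\le s_m$ we have $\ln(1/z(r))\ge s_m-r\ge2\ln(s_m/r)$. This gives $\min(1,z(r))/r\le\sqrt{z(r)}/s_m$, an inequality that also holds trivially for $r\ge s_m$. So the integral in~\eqref{eq:inner} is $O(\sqrt{z(s)}/s_m)$, and its contribution to $T_2$ is
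\[
 O\Big(\frac1{s_m}\int_0^\infty\sqrt z\,\min(1,1/z)\,\frac{dz}z\Big)=O(1/s_m).
\]

The first term of~\eqref{eq:inner} contributes $\int_{[s_0,\Lambda]\setminus\Phi}a(s)k(z(s))\,ds$, where
\[
 k(z)=2\iint_{0<u<v<1}\big(e^{-z(v-u)}-e^{-zv}\big)\,du\,dv .
\]
We have $0<k(z)\le\min(z,2/z)$, and Frullani's integral gives
\[
 \int_0^\infty k(z)\,\frac{dz}z=2\iint_{0<u<v<1}\ln\frac v{v-u}\,du\,dv=1 .
\]
Hence $\int_{s_0}^\Lambda\beta(s)k(z(s))\,ds\ge1-3/\Lambda$. On $[s_m-1,s_m]$ we have $e^{-2}\le z\le1$, so $k(z)=\Omega(1)$ there. Using the bound on $a-\beta$ in~\eqref{eq:par}, we conclude that
\begin{equation}\label{eq:T2}
 T_2\ge1+\frac{\Omega(B_1-B_0-1)-O(1)}{s_m}-\int_\Phi a(s)k(z(s))\,ds .
\end{equation}

Let $p_-$ be the last jump of $y$ at depth at most $s_m$, and let $p_+$ be the first jump beyond $s_m$. If either does not exist, omit the corresponding terms below. Every depth in $\Phi$ is less than $p_-+\lambda(p_-)$ or at least $p_+$. By~\eqref{eq:par}, $z\le e^{1-B_0}p_-z(p_-)$ on the first range. The bound $k(z)\le\min(z,2/z)$ now gives
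\begin{equation}\label{eq:frozen}
 \int_\Phi a(s)k(z(s))\,ds\le O\big(e^{-B_0}p_-z(p_-)\big)+O\big(1/z(p_+)\big).
\end{equation}
If $p_+>\Lambda-1$, the last term is $O(1/\Lambda)$. We then absorb it into the $O(1)/s_m$ in~\eqref{eq:T2} and disregard $p_+$.

\emph{Step 3: $T_1$ pays for the frozen depths.} Let $p\in\{p_-,p_+\}$, $d=\max(s_m,p+1)$ and $\ell=1/\gamma(d)\le m$. Jumps are at least $2$ apart. By the choice of $p$, the path $y$ therefore has one sign on $[p,d)$, where $|y|\ge\sqrt p$, and the opposite sign on $[\max(s_0,p-1),p)$. Consider two independent events:
\begin{enumerate}
 \item[(i)] Some cut with time in $(0,\ell/2]$ has depth in $[p,d)$.
 \item[(ii)] Exactly one cut with time in $(0,\ell]$ has depth less than $p$. Its time $\zeta$ exceeds $\ell/2$, and its depth $r$ is at least $p-1$.
\end{enumerate}
Cuts with depth in $[p,d)$ arrive at rate at least $(1-1/e)/\ell$, so (i) has probability $\Omega(1)$. Cuts with depth in $[p-1,p)$ arrive at rate at least $(1-1/e)\gamma(p)$. Since $\gamma(p)\ell\le1$, event (ii) has probability $\Omega(\gamma(p)\ell)$.

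Condition on both events, on $r$, and on all other cuts. Then $\zeta$ is uniform on $(\ell/2,\ell]$, and $J(u)$ depends on $\zeta$ only for $u$ in this interval. There, $J(u)=r$ for $u\ge\zeta$, while for $u<\zeta$ it is a value in $[p,d)$ determined by the other cuts. So $\int_0^my_{J(u)}\,du$ is a monotone function of $\zeta$ whose slope is at least $\sqrt p$ in absolute value. Its conditional variance is at least $p\ell^2/48$, and therefore $T_1=\Omega(p\gamma(p)\ell^3/m^2)$.

We have $\ell\ge e^{-2}m$ for $p=p_-$, and $\ell\ge e^{-2}/\gamma(p)$ for $p=p_+$. Thus
\[
 T_1=\Omega\big(p_-z(p_-)\big)\qquad\text{and}\qquad T_1=\Omega\big(s_m/z(p_+)^2\big).
\]
Choose $B_0$ so large that the first term in~\eqref{eq:frozen} is at most $T_1/2$. By the AM--GM inequality, the second term is at most $T_1/2+O(1/s_m)$. Substituting into~\eqref{eq:T2} gives
\[
 T_1+T_2\ge1+\frac{\Omega(B_1-B_0-1)-O(1)}{s_m},
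\]
which is at least $1$ once $B_1$ is large enough.
\end{proof}

\begin{thebibliography}{DRV12}
\bibitem[CVV20]{CVV20} J.~Y. Chen, G.~Valiant and P.~Valiant. Worst-case analysis for randomly collected data. \emph{NeurIPS}, 2020.
\bibitem[Dru13]{Dru13} A.~Drucker. High-confidence predictions under adversarial uncertainty. \emph{ACM Transactions on Computation Theory}, 5(3), 2013.
\bibitem[DRV12]{DRV12} J.~Duchon, R.~Robert and V.~Vargas. Forecasting volatility with the multifractal random walk model. \emph{Mathematical Finance}, 22(1), 2012.
\bibitem[\'Eme89]{Eme89} M.~\'Emery. On the Az\'ema martingales. \emph{S\'eminaire de Probabilit\'es XXIII}, 1989.
\bibitem[FKT17]{FKT17} U.~Feige, T.~Koren and M.~Tennenholtz. Chasing ghosts: competing with stateful policies. \emph{SIAM Journal on Computing}, 46(1), 2017.
\bibitem[LQ25]{LQ25} L.~Liu and M.~Qiao. Online prediction with limited selectivity. arXiv:2508.09592, 2025.
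\bibitem[QV19]{QV19} M.~Qiao and G.~Valiant. A theory of selective prediction. \emph{COLT}, 2019. arXiv:1902.04256.
\bibitem[QV21]{QV21} M.~Qiao and G.~Valiant. Exponential weights algorithms for selective learning. \emph{COLT}, 2021. arXiv:2106.15662.
\bibitem[RT08]{RT08} D.~M. Roy and Y.~W. Teh. The Mondrian process. \emph{NIPS}, 2008.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:na}}\label{app:na}

\begin{proof}[Proof of part (1)]
Let $\xi(u)=x_{\lceil u\rceil}-\frac12$ on $(0,n]$, and let $\xi=0$ elsewhere. Let $U$ be uniform on $[0,1]$ and let $Z$ be an independent standard Cauchy variable. The algorithm draws a real $m\in[\ln n,\,n/\ln n]$ with $\ln m$ uniform, and an independent uniform $t\in[0,\,n-2n/\ln n]$. At time $\lceil t\rceil$, it predicts that the next $\lceil m\rceil$ entries have average
\[
 \tfrac12+\E_{U,Z}\,\xi(t-mUZ^2).
\]

Let $\nu$ be the law of $U$ minus the law of $-UZ^2$. Up to a rounding term $O(1/\ln n)$, which is negligible compared with $1/\sqrt{\ln n}$, the error is $\int\xi(t+mu)\,d\nu(u)$. Extend the range of $t$ to $\R$ and the range of $m$ to $(0,\infty)$. Plancherel's theorem then bounds the mean square of this integral by
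\[
 \frac{1+o(1)}{n\ln n}\,\|\xi\|_2^2\,\mathcal I,\qquad\text{where }\mathcal I=\int_0^\infty|\hat\nu(\omega)|^2\,\frac{d\omega}\omega .
\]
As $\|\xi\|_2^2\le n/4$, it remains to show that $\mathcal I=2$.

The measure $\nu$ has total mass zero, and $\int_0^\infty e^{-b\omega}(1-\cos\omega z)\,d\omega/\omega=\frac12\ln(b^2+z^2)-\ln b$ for $b>0$. Integrate this identity at $z=u-v$ against $\nu\otimes\nu$ and let $b\downarrow0$. This gives
\[
 \mathcal I=-\iint\ln|u-v|\,d\nu(u)\,d\nu(v).
\]
Dominated convergence applies on the right because $\nu$ has density $O(\min(|u|^{-1/2},|u|^{-3/2}))$.

The Poisson formula for the half-plane states that $\E\ln|z-bZ|=\ln|z+ib|$ for $b>0$ and $\operatorname{Im}z\ge0$. Factoring $v+uZ^2$, we obtain for $u>0$ that
\[
 \E\ln|v+uZ^2|=\begin{cases}\ln|v-u|,&v\le0,\\2\ln(\sqrt u+\sqrt v),&v>0.\end{cases}
\]
So the inner integral in $\mathcal I$ vanishes for $v\le0$, and
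\[
 \mathcal I=\int_0^1\!\!\int_0^1\ln\frac{\sqrt u+\sqrt v}{|\sqrt u-\sqrt v|}\,du\,dv=\int_0^12r\ln\frac{1+r}{1-r}\,dr=2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (2)]
Let $L=(1+2\delta)\ln n$. For $u\in[n^{-\delta},n^{1+\delta}]$, define
\[
 \theta(u)=\frac\pi{2L}\ln(n^\delta u),\qquad f(u)=\sqrt{\frac{\pi\sin\theta(u)}{2Lu}},
\]
and put $f=0$ elsewhere. Then $\int_u^\infty f^2=\cos\theta(u)$ on this range, so $\int f^2=1$. For large $n$, the function $f$ is nonincreasing on $[1,\infty)$. With $W$ a two-sided Brownian motion, set
\[
 \xi(u)=\frac12\operatorname{sign}\int_{-\infty}^uf(u-r)\,dW_r,\qquad x_i=\frac12+\int_{i-1}^i\xi(u)\,du .
\]

The window of a non-adaptive algorithm is independent of $W$. It therefore suffices to bound, for each fixed window, the expected variance of its average given the earlier Brownian increments. By stationarity, take the window $(0,m]$ with $1\le m\le n$. For $u,v\in(0,m]$, let
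\[
 \alpha=\int_0^\infty f(u+r)f(v+r)\,dr,\qquad \beta=\int_0^{\min(u,v)}f(u-r)f(v-r)\,dr .
\]
These are the contributions of the past and the future to the Gaussian covariance. We have $\beta\ge0$ and, by monotonicity, $\alpha\ge\int_m^\infty f(m+r)^2\,dr=\cos\theta(2m)$.

Sheppard's formula states that the signs of two jointly Gaussian standard variables with correlation $\varrho$ have correlation $\frac2\pi\arcsin\varrho$. Apply it once to $\xi(u)$ and $\xi(v)$, and once after redrawing the future increments in $\xi(v)$. The expected conditional covariance of $\xi(u)$ and $\xi(v)$ is the difference, namely
\[
 \frac{\arcsin(\alpha+\beta)-\arcsin\alpha}{2\pi}\ge\frac\beta{2\pi\sqrt{1-\alpha^2}}\ge\frac\beta{2\pi\sin\theta(2m)} .
\]
Uniformly in $m$, we have $\sin\theta(u)=(1+o(1))\sin\theta(2m)$ for $u\in[m/\ln^2n,\,m]$. Hence
\[
 \int_0^m\!\!\int_0^m\beta\,du\,dv=\int_0^m\Big(\int_0^rf\Big)^2dr
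 \ge(1-o(1))\,\frac{\pi\sin\theta(2m)}{2L}\int_{m/\ln n}^m4r\,dr .
\]
The last integral is $(2-o(1))m^2$. So the expected conditional variance of the window average is at least $(1-o(1))/(2L)$.
\end{proof}

\end{document}
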